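\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\gs}{g_{\mathrm{sep}}}
\newcommand{\gp}{g_{\mathrm{cpl}}}

\begin{document}

\title{Sharp Lower Bounds for Separable Tree Search in the Mallows-Binomial Model with Application to Exact Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact MLE of the Mallows-Binomial model for rankings and scores is computed by an A* search whose heuristics bound the ranking cost and the score cost separately. We determine how far such \emph{separable} heuristics can be improved. Suppose $I$ judges give complete rankings and scores of $J\to\infty$ objects, drawn from the model with a fixed consensus scale $\theta$, a fixed score range, and qualities bounded away from 0 and 1. With high probability, the best separable heuristic expands $e^{\Theta(J)}$ nodes if $I$ is fixed, and
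\[
\exp\Big\{(1+o(1))\,\frac{J\log I}{2I\,\theta\tanh(\theta/2)}\Big\}
\]
nodes if $I\to\infty$ and $I=o(J)$. The existing crude heuristic already attains both rates. Thus a search of polynomial size needs order $J$ judges, although order $\log J$ suffice when the scores are left out. We then remove the obstacle by coupling the two data types. Under the same assumptions, a new admissible heuristic needs no backtracking once $I$ exceeds a constant times $\log J$, and a dynamic program finds the exact MLE in $IJ^{3+o(1)}$ operations for any number of judges, both with high probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

Review panels, juries, and search systems often assess the same objects in two ways. They assign a \emph{score} to each object, and they arrange the objects in a \emph{ranking}. The Mallows-Binomial model of \citet{PE22} describes both data types through one vector of object qualities. Its maximum likelihood estimator (MLE) supplies a consensus ranking, and uncertainty is assessed by recomputing the MLE on many bootstrap samples. The cost of that computation therefore limits the size of the problems to which the model can be applied.

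\citet{PE22} compute the MLE by an A* search that builds the consensus ranking from first place to last. They offer a crude heuristic and a tighter one based on linear programming (LP). In their simulations, with up to 18 objects, the two visit similar numbers of nodes. They also expect scores to make estimation faster, and they suggest that another heuristic might extend exact estimation to many objects. Both of their heuristics add a lower bound on the ranking cost to a lower bound on the score cost. We call such heuristics \emph{separable}.

In this paper, we find the limit of what separable heuristics can achieve on typical data. Let $I$ judges assess $J\to\infty$ objects with complete rankings and scores drawn from the model. We fix the consensus scale $\theta$ and the score range, and keep the qualities bounded away from 0 and 1. Put $\kappa=\theta\tanh(\theta/2)$. Table~\ref{tab:main} gives the size of the search. Each row is a lower bound for every separable heuristic, even one that solves both subproblems exactly. Each row is also an upper bound for the crude heuristic. By comparison, the same search applied to the rankings alone expands just $J-1$ nodes once $I$ exceeds a constant times $\log J$, and the scores alone need only be sorted.

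\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Number of judges & Nodes expanded, with high probability\\
\hline
$I$ fixed, including $I=1$ & $e^{\Theta(J)}$\\
$I\to\infty$ and $I=o(J)$ & $\exp\{(1+o(1))\,J\log I/(2\kappa I)\}$\\
$I/J\to\gamma\in(0,\infty)$ and $1/(2\kappa\gamma)\notin\mathbb Z$ & $\Theta\big(J^{1+\lfloor 1/(2\kappa\gamma)\rfloor}\big)$\\
\hline
\end{tabular}
\caption{Size of the A* search under the crude, the LP, and the best separable heuristic.}\label{tab:main}
\end{table}

The reason is overfitting inside the heuristic. Near the root, the score bound may order the unplaced objects by their mean scores, while the ranking bound orders them by majority. The score bound thereby gains about $1/2$ unit of loglikelihood per object, which no single ordering can realize. Swapping two neighbors in the consensus ranking costs about $\kappa I$. Hence the search cannot rule out any combination of fewer than about $J/(2\kappa I)$ early swaps.

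This diagnosis also suggests the remedy. We give a heuristic that charges each swap for the improvement in score fit that it could buy, which restores the $\log J$ requirement. We further give an exact algorithm that, for fixed $\theta$ and score range, takes polynomial time with high probability even with one judge.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the class of searches we study. Section~\ref{sec:lower} proves the lower bounds, including one for searches that also discard dominated nodes. Section~\ref{sec:upper} presents the two algorithms, and Section~\ref{sec:disc} is a discussion.

\section{Related Work}\label{sec:related}

Without scores, the MLE of the consensus ranking in a Mallows model is a Kemeny ranking. Finding one is NP-hard \citep{BTT89}, even for three judges \citep{Peters26,Madarasi26}. The search tree used here is due to \citet{Meila07}, who argue qualitatively that few nodes are expanded when consensus is strong. \citet{MM09} improve the heuristic, \citet{CDK06} supply the LP bound, and \citet{AM12} compare such methods experimentally. \citet{PE22} extend the search to rankings and scores, and \citet{PE22b} study the bootstrap for the resulting estimator. We know of no earlier analysis of the size of the joint search.

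In the search literature, it is well known that a heuristic with additive error can force A* to visit many nearly optimal paths \citep{Pearl84,HR08}. \citet{Chvatal80} proved lower bounds for knapsack algorithms that combine bounding with dominance. We follow these works in counting nodes that cannot be discarded. What is particular to the present model is the source of the error and its exact size.

For rankings alone, \citet{BM09} find the Mallows MLE in polynomial time with high probability. They start from the average-rank order, use an exchange argument to show that the optimum is nearby, and finish by dynamic programming. Section~\ref{sec:dp} follows this plan. It also uses the fact that few sets lie close to a prefix of an ordering, an idea found in \citet{FP13}. These results do not cover the joint likelihood, since the score cost is not a sum over pairs of objects and the optimal order depends on the estimate of $\theta$.

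For a fixed order, the Binomial MLE is the least squares isotonic regression of the mean scores. We use its standard properties \citep{RWD88}. Each fitted value is the mean of the data over its level set. The fit commutes with shifts and positive scalings, and it is nonexpansive in the maximum norm. We also use that the isotonic regression $\hat Z$ of a standard normal vector $Z\in\mathbb R^b$ has $E\|\hat Z\|^2=H_b=\sum_{l\le b}1/l$ \citep{ALMT14}. Since $\hat Z$ is a projection onto a convex cone,
\begin{equation}\label{eq:harm}
E\|Z-\hat Z\|^2=b-H_b .
\end{equation}

\section{Separable Tree Search}\label{sec:setup}

We now describe the objective, the search algorithms, and the sampling assumptions.

\subsection{Preliminaries}

Judge $i$ provides a complete ranking $\Pi_i$ of $J\ge2$ objects and scores $X_{ij}\in\{0,\dots,M\}$. Let $n=IM$ and $y_j=n^{-1}\sum_iX_{ij}$. An \emph{order} $\sigma$ lists the objects as $\sigma(1),\dots,\sigma(J)$. We write $d$ for the Kendall distance, $\id=(1,\dots,J)$, and $\inv(\sigma)=d(\sigma,\id)$. Define
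\[
\psi(\vartheta)=\prod_{j=1}^J\frac{1-e^{-j\vartheta}}{1-e^{-\vartheta}},\qquad
K(y,a)=y\log\frac ya+(1-y)\log\frac{1-y}{1-a},
\]
and
\begin{align*}
D(\sigma)&=\sum_{i=1}^I d(\Pi_i,\sigma),\qquad\qquad F(x)=\min_{\vartheta\in[0,\infty]}\{\vartheta x+I\log\psi(\vartheta)\},\\
V(\sigma)&=\min\Big\{\sum_{j=1}^J nK(y_j,a_j):\ 0\le a_{\sigma(1)}\le\dots\le a_{\sigma(J)}\le1\Big\}.
\end{align*}
Here $\psi(0)=J!$, $\psi(\infty)=1$, and $0\cdot\infty=0$. We denote the minimizer in $F(x)$ by $\vartheta(x)$, which is finite for $x>0$. The function $F$ is concave and nondecreasing, with $F(0)=0$.

Up to a term that depends only on the data, the negative loglikelihood of the Mallows-Binomial model, profiled over the continuous parameters, is
\[
f(\sigma)=F(D(\sigma))+V(\sigma).
\]
Apart from that term, this is $I$ times the profiled objective of \citet{PE22}. As in their algorithms, fitted qualities may be tied. Computing the MLE amounts to finding an order that attains $f^*=\min_\sigma f(\sigma)$.

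Let $w_{uv}$ be the number of judges who rank $u$ before $v$ minus the number who rank $v$ before $u$. For any orders $\rho$ and $\sigma$,
\begin{equation}\label{eq:margin}
D(\sigma)=D(\rho)+\sum w_{uv},
\end{equation}
where the sum is over pairs with $u$ before $v$ in $\rho$ and $v$ before $u$ in $\sigma$. Inversion tables show that at most $\binom{J+m}{m}$ orders lie within Kendall distance $m$ of a given order.

\subsection{Separable Heuristics}

A \emph{node} $\nu$ is a list of $k$ distinct objects, $0\le k\le J-1$. It is \emph{terminal} if $k=J-1$, and its children append one more object. We write $\sigma\succeq\nu$ if $\nu$ is a prefix of $\sigma$, and put $V(\nu)=\min_{\sigma\succeq\nu}V(\sigma)$. A total cost heuristic $g$ equals $f$ at terminal nodes. It is \emph{admissible} if $g(\nu)\le f(\sigma)$ whenever $\sigma\succeq\nu$.

\begin{definition}[Separable Heuristic]
A total cost heuristic $g$ is separable if, at every node,
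\[
g(\nu)\le\gs(\nu):=\min_{\sigma\succeq\nu}F(D(\sigma))+\min_{\sigma\succeq\nu}V(\sigma).
\]
\end{definition}

No limit is placed on the time needed to evaluate $g$. A pair of objects is \emph{decided} at $\nu$ if at least one of them appears in $\nu$. Let $L(\nu)$ add up the number of dissenting judges over decided pairs and the size of the minority over undecided pairs. The crude heuristic of \citet{PE22} is
\[
g_c(\nu)=F(L(\nu))+V(\nu),
\]
and their LP heuristic satisfies $g_c\le g_{lp}\le\gs$.

\begin{definition}[Prefix Search]
A prefix search with heuristic $g$ expands the root. It must also expand every nonterminal child $\nu$ of an expanded node, unless $g(\nu)\ge f^*$.
\end{definition}

This covers A* with any tie-breaking rule. It also covers branch and bound in any visiting order, even when an optimal solution is supplied in advance. Counting nonterminal nodes only, let
\[
N_-=\#\{\nu:\gs(\nu)<f^*\},\qquad N_+=\#\{\nu:g_c(\nu)\le f^*\}.
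\]
Since $\gs$ is nondecreasing along branches, every prefix search with a separable heuristic expands at least $N_-$ nodes. With an admissible $g$, A* expands only nodes with $g\le f^*$ \citep{HNR68}. Hence A* with $g_c$, $g_{lp}$, or $\gs$ expands between $N_-$ and $N_+$ nodes.

\subsection{Sampling Assumptions}

We use the following assumption.

\begin{quote}
\textbf{(A)} The constants $\theta>0$, $M\ge1$, and $\varepsilon\in(0,1/2)$ are fixed, $J\to\infty$, and $I$ may depend on $J$. The qualities are any numbers $\varepsilon\le p_1\le\dots\le p_J\le1-\varepsilon$. All observations are independent, with $X_{ij}\sim\mathrm{Binomial}(M,p_j)$ and $P[\Pi_i=\sigma]=e^{-\theta\inv(\sigma)}/\psi(\theta)$.
\end{quote}

The labeling of the objects is not known to the algorithms. ``With high probability'' (w.h.p.) means with probability tending to 1. The positive constants $c,C$ may change between occurrences. They depend only on $\theta$, $M$, $\varepsilon$, and any quantity declared fixed. We write
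\[
\tau=\tanh(\theta/2),\qquad\kappa=\theta\tau,\qquad D_0=D(\id),\qquad F_0=F(D_0).
\]

For fixed $\vartheta>0$, the product formula gives $\log\psi(\vartheta)=-J\log(1-e^{-\vartheta})-O(1)$ and $-(\log\psi)'(\vartheta)=J/(e^\vartheta-1)-O(1)$. The variable $\inv(\Pi_i)$ has mean $-(\log\psi)'(\theta)$ and variance $O(J)$ \citep{FV86}. Thus $D_0/(IJ)\to1/(e^\theta-1)$ in probability. For $0<x<IJ(J-1)/4$, the derivative $F'(x)=\vartheta(x)$ solves the monotone equation $-I(\log\psi)'(\vartheta)=x$. Consequently, if $I\to\infty$, then for every fixed $A$,
\begin{equation}\label{eq:slope}
\sup_{|x|\le AJ}|F'(D_0+x)-\theta|=o_P(1),\qquad
\sup_{|x|\le AJ}|F(D_0+x)-F_0-\theta x|=o_P(J).
\end{equation}
The next bound holds for every $I$ and does not use the distribution of the scores.

\begin{proposition}\label{prop:apriori}
Let the rankings follow (A), and let the scores in $\{0,\dots,M\}$ be arbitrary. There are constants $C$ and $\vartheta_1\in(0,1]$ such that w.h.p.
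\[
f(\Pi_1)\le CIJ<I\log\psi(\vartheta_1).
\]
On this event, $F(x)\le f^*$ implies $x\le CIJ/\vartheta_1$.
\end{proposition}

\begin{proof}
We have $D(\Pi_1)\le D_0+I\inv(\Pi_1)=O(IJ)$ w.h.p., and $F(x)\le\theta x+I\log\psi(\theta)$. Taking all $a_j=1/2$ gives $V(\Pi_1)\le nJ\log2$. This proves the first inequality, and the second holds for small enough $\vartheta_1$. Finally, considering $\vartheta\ge\vartheta_1$ and $\vartheta<\vartheta_1$ separately gives $F(x)\ge\min\{\vartheta_1x,\,I\log\psi(\vartheta_1)\}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first count the nodes of a prefix search and then allow it a further pruning rule.

\subsection{Number of Nodes Expanded}

\begin{theorem}\label{thm:main}
Assume (A), and let $N$ be either $N_-$ or $N_+$.
\begin{itemize}
\item[(a)] If $I$ is fixed, then $cJ\le\log N\le CJ$ w.h.p.
\item[(b)] If $I\to\infty$ and $I=o(J)$, then $\displaystyle\log N=(1+o_P(1))\,\frac{J\log I}{2\kappa I}$.
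\item[(c)] Suppose $I/J\to\gamma$ for a fixed $\gamma\in(0,\infty)$ with $1/(2\kappa\gamma)\notin\mathbb Z$. Let $m_0=\lfloor1/(2\kappa\gamma)\rfloor$. Then $cJ^{m_0+1}\le N\le CJ^{m_0+1}$ w.h.p. If $m_0=0$, then $N_+=J-1$ w.h.p.
\end{itemize}
\end{theorem}

In particular, the search is superpolynomial whenever $I=o(J)$, and backtracking disappears at $I\sim J/(2\kappa)$. Part (a) is proved in Appendix~\ref{app:fixed}. Parts (b) and (c) rest on one estimate for each data type, proved in Appendices~\ref{app:rank} and~\ref{app:score}. For a node $\nu$, let $\bar\nu$ be the order that continues $\nu$ with the remaining objects in increasing order.

\begin{proposition}[Ranking Cost]\label{prop:rank}
Assume (A) and $I\to\infty$.
\begin{itemize}
\item[(i)] Uniformly over nodes, $F(L(\nu))\ge F_0+\min\{\kappa I\inv(\bar\nu),\,J\}-o_P(J)$. In particular, uniformly over orders, $F(D(\sigma))\ge F_0+\min\{\kappa I\inv(\sigma),\,J\}-o_P(J)$.
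\item[(ii)] For each $\delta>0$, only $o_P(J)$ indices $u$ have $w_{u,u+1}>(\tau+\delta)I$.
\end{itemize}
\end{proposition}

\begin{proposition}[Score Cost]\label{prop:score}
Assume (A), $I\to\infty$, and $I=O(J)$. Let $\Delta(\sigma)=n\sum_r(p_{\sigma(r)}-p_r)^2$.
\begin{itemize}
\item[(i)] Uniformly over orders with $\inv(\sigma)\le J/(\kappa I)$,
\[
J/2-o_P(J)\le V(\sigma)\le J/2+C\Delta(\sigma)+o_P(J).
\]
\item[(ii)] For each $\eta>0$ there is $\alpha\in(0,1/2)$ such that, w.h.p., $V(\nu)\le\eta J+C\Delta(\sigma)$ for every order $\sigma$ and every prefix $\nu$ of $\sigma$ of length at most $\alpha J$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
\emph{The optimal cost.} We claim that
\begin{equation}\label{eq:opt}
f^*=F_0+J/2+o_P(J).
\end{equation}
The upper bound is Proposition~\ref{prop:score}(i) with $\sigma=\id$. For the lower bound, an order with $\inv(\sigma)>J/(\kappa I)$ has $f(\sigma)\ge F_0+J-o_P(J)$ by Proposition~\ref{prop:rank}(i). Every other order has $F(D(\sigma))\ge F_0-o_P(J)$ and $V(\sigma)\ge J/2-o_P(J)$.

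For $\beta>0$, write $m_\beta=\lfloor\beta J/(\kappa I)\rfloor$.

\emph{Upper bound on $N_+$.} Fix $\beta\in(1/2,1)$. If $g_c(\nu)\le f^*$, then $F(L(\nu))\le f^*$. By \eqref{eq:opt} and Proposition~\ref{prop:rank}(i), w.h.p.\ all such nodes have $\inv(\bar\nu)\le m_\beta$. A node is determined by $\bar\nu$ and its length, so
\begin{equation}\label{eq:up}
N_+\le(J-1)\binom{J+m_\beta}{m_\beta}.
\end{equation}

\emph{Lower bound on $N_-$.} Fix $\beta\in(0,1/2)$, and choose $\delta,\eta>0$ with $\beta(1+\delta/\tau)+\eta<1/2$. Take $\alpha$ from Proposition~\ref{prop:score}(ii). Call an odd index $u\le\alpha J/2-1$ \emph{usable} if
\[
w_{u,u+1}\le(\tau+\delta)I\qquad\text{and}\qquad p_{u+1}-p_u\le J^{-1/2}.
\]
The first condition fails for $o_P(J)$ indices and the second for at most $\sqrt J$. So at least $\alpha J/5$ indices are usable w.h.p.

Choose any $m_\beta$ usable indices, and let $\sigma$ swap $u$ with $u+1$ for each of them. By \eqref{eq:margin} and \eqref{eq:slope},
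\[
F(D(\sigma))\le F_0+\beta(1+\delta/\tau)J+o_P(J).
\]
Also $\Delta(\sigma)\le2m_\beta n/J=O(1)$. Every prefix $\nu$ of $\sigma$ of length at most $\alpha J$ therefore satisfies
\[
\gs(\nu)\le F(D(\sigma))+V(\nu)\le F_0+\{\beta(1+\delta/\tau)+\eta\}J+o_P(J).
\]
The error term is uniform, so by \eqref{eq:opt} all these nodes have $\gs(\nu)<f^*$ w.h.p. Different choices of indices and of a length in $[\alpha J/2,\alpha J]$ give different nodes. Hence, w.h.p.,
\begin{equation}\label{eq:low}
N_-\ge\frac{\alpha J}{3}\binom{\lfloor\alpha J/5\rfloor}{m_\beta}.
\end{equation}

\emph{Conclusion.} In case (b), $m_\beta\to\infty$ and $J/m_\beta=\Theta(I)\to\infty$. Thus $\log J=\log m_\beta+\log I+O(1)=o(m_\beta\log I)$. The logarithms of the bounds in \eqref{eq:up} and \eqref{eq:low} are then both $(1+o(1))m_\beta\log I$, and we let $\beta\to1/2$ from either side.

In case (c), fix $\beta$ so close to $1/2$ that $m_\beta=m_0$ for large $J$. Both bounds then have order $J^{m_0+1}$. If $m_0=0$, then \eqref{eq:up} gives $N_+\le J-1$, and the prefixes of an optimal order give equality.
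\end{proof}

Giving up exactness helps little. Suppose that nodes may be discarded as soon as $g(\nu)\ge f^*-\beta_0J$, for a fixed $\beta_0\in(0,1/2)$. The proof of \eqref{eq:low} then applies to every $\beta<1/2-\beta_0$. So the lower bound on $\log N$ in part (b) is only multiplied by $1-2\beta_0$.

\subsection{Search with Dominance}

Many of the nodes counted in \eqref{eq:low} contain the same objects, so one might hope to merge them. Say that $\nu'$ \emph{dominates} $\nu$ if they contain the same objects and $f(\nu'\omega)\le f(\nu\omega)$ for every ordering $\omega$ of the remaining objects. Even if dominance is detected at no cost, the search stays superpolynomial when $I\to\infty$ and $I=o(J/\log^2J)$.

\begin{theorem}\label{thm:dom}
Assume (A), $I\to\infty$, and $I=o(J)$. Consider a prefix search with a separable heuristic that may also discard any node dominated by a node it expands. The number of nodes it expands is at least
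\[
\exp\Big\{(\pi-o_P(1))\sqrt{J/(3\theta I)}\Big\}.
\]
\end{theorem}

\begin{proof}
We first bound $\Delta$. For an order $\sigma$, let $k_s=\#\{r\le s:\sigma(r)>s\}$. Then $k_s^2\le\inv(\sigma)$ and $\sum_r|p_{\sigma(r)}-p_r|=\sum_s2k_s(p_{s+1}-p_s)$. Hence $\Delta(\sigma)\le2n\sqrt{\inv(\sigma)}$. When $\inv(\sigma)\le J/(\kappa I)$, this is $O(\sqrt{IJ})=o(J)$.

Fix $\beta\in(0,1/2)$ and $\eta\in(0,1/2-\beta)$, and take $\alpha$ from Proposition~\ref{prop:score}(ii). Let $t=\lfloor\alpha J\rfloor$ and $m=\lfloor\beta J/(\theta I)\rfloor$. For a set $S$ of $t$ objects, let $\sigma_S$ list $S$ and then its complement, each in increasing order. Since $m\le\min(t,J-t)$ for large $J$, the sets with $\inv(\sigma_S)=m$ correspond one-to-one to the integer partitions of $m$. There are $\exp\{(1+o(1))\pi\sqrt{2m/3}\}$ of these \citep{HR18}. We show that w.h.p., for every such $S$, some expanded node consists of the objects in $S$. Letting $\beta\to1/2$ then completes the proof.

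Since $w_{uv}\le I$, Equation~\eqref{eq:slope} and Proposition~\ref{prop:score}(i) give
\[
f(\sigma_S)\le F_0+(\beta+1/2)J+o_P(J).
\]
Let $\sigma$ be any order with $f(\sigma)\le f(\sigma_S)$. Because $\beta+1/2<1$, Proposition~\ref{prop:rank}(i) gives $\inv(\sigma)\le J/(\kappa I)$ w.h.p. Then $V(\sigma)\ge J/2-o_P(J)$, and so $F(D(\sigma))\le F_0+\beta J+o_P(J)$. Every prefix $\nu$ of $\sigma$ of length at most $t$ thus has
\begin{equation}\label{eq:dom}
\gs(\nu)\le F_0+(\beta+\eta)J+o_P(J)<f^*.
\end{equation}
W.h.p.\ this holds simultaneously for all $S$, $\sigma$, and $\nu$.

Let $\omega_k$ be $\sigma_S$ with its first $k$ objects removed. We claim that for each $k\le t$, some expanded node $\nu_k$ consists of those $k$ objects and satisfies $f(\nu_k\omega_k)\le f(\sigma_S)$. The root works for $k=0$. Given $\nu_k$ with $k<t$, consider its child that appends $\sigma_S(k+1)$. This child is a prefix of $\nu_k\omega_k$, so by \eqref{eq:dom} the heuristic cannot discard it. It is either expanded or dominated by an expanded node, and in both cases we obtain $\nu_{k+1}$. The node $\nu_t$ is the one required.
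\end{proof}

\section{Exact Algorithms that Couple Rankings and Scores}\label{sec:upper}

We now show that the lower bounds come from the method of search. On data from the model, the estimation problem itself is tractable.

\subsection{Coupled Total Cost Heuristic}

Let $\rho$ order the objects by their number of pairwise majority wins, with ties broken arbitrarily. Let $\tilde a$ attain $V(\rho)$, and let $e_j=nK(y_j,\tilde a_j)$ be the residual cost of object $j$. An order can improve on this fit only by disagreeing with $\rho$.

\begin{proposition}\label{prop:couple}
For every order $\sigma$, we have $V(\sigma)\ge V(\rho)-\sum(e_u+e_v)$, where the sum is over the pairs on which $\sigma$ and $\rho$ disagree.
\end{proposition}

\begin{proof}
Cut both orders after every position $t$ at which they have the same set of first $t$ objects. This divides the objects into segments. An object in no disagreeing pair has the same predecessors in both orders, so it forms a segment by itself.

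Let $a$ attain $V(\sigma)$. For $j$ in a segment $G$, let $a_j'$ be the point of $[\min_Ga,\max_Ga]$ closest to $\tilde a_j$. Then $a'$ is nondecreasing along $\rho$. In a segment of size one, $a_j'=a_j$. In any other segment, $a_j'$ lies between $a_j$ and $\tilde a_j$, so convexity gives $nK(y_j,a_j')\le nK(y_j,a_j)+e_j$. Summing over $j$ proves the claim.
\end{proof}

\begin{definition}[Coupled Total Cost Heuristic]
Let $L_0$ be the value of $L$ at the root, and let $U$ be the least integer with $F(U)>f(\rho)$. If there is no such integer, set $\gp=g_c$. Otherwise, for $u$ before $v$ in $\rho$, define
\begin{align*}
\lambda&=\frac{F(U)-F(L_0)}{U-L_0},\qquad\qquad\tilde w_{uv}=\lambda w_{uv}-e_u-e_v,\\
h(\nu)&=F(L_0)+\lambda\{D(\rho)-L_0\}+V(\rho)+\sum_{\substack{\text{pairs decided}\\ \text{against }\rho}}\tilde w_{uv}+\sum_{\substack{\text{undecided}\\ \text{pairs}}}\min(0,\tilde w_{uv}),\\
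\gp(\nu)&=\max\big\{g_c(\nu),\ \min\{F(U),h(\nu)\}\big\}.
\end{align*}
\end{definition}

Note that $U>D(\rho)\ge L_0$. The new heuristic is never weaker than the crude one, and it needs only $O(J^2)$ further additions per node.

\begin{theorem}\label{thm:cpl}
The heuristic $\gp$ is admissible for every data set with complete rankings. Under (A), there is a constant $C_0$ such that if $I\ge C_0\log J$, then w.h.p.\ A* with $\gp$ expands exactly $J-1$ nodes.
\end{theorem}

\begin{proof}
Let $\sigma\succeq\nu$. If $D(\sigma)\ge U$, then $f(\sigma)\ge F(U)$. Otherwise $L_0\le D(\sigma)<U$, and concavity gives $F(D(\sigma))\ge F(L_0)+\lambda\{D(\sigma)-L_0\}$. Equation~\eqref{eq:margin} and Proposition~\ref{prop:couple} then give $f(\sigma)\ge h(\nu)$. This proves admissibility.

Under (A), $Ew_{uv}\ge\tau I$ for $u<v$, as shown in Appendix~\ref{app:rank}. For large $C_0$, Hoeffding's inequality and a union bound give, w.h.p.,
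\begin{equation}\label{eq:good}
\min_{u<v}w_{uv}\ge\tau I/2,\qquad\max_j|y_j-p_j|\le\sqrt{(\log J)/n}\le\varepsilon/2 .
\end{equation}
On this event, $\rho=\id$ and $L_0=D_0$. Isotonic regression fixes $p$ and is nonexpansive in the maximum norm, so $|\tilde a_j-p_j|\le\sqrt{(\log J)/n}$ as well. The standard inequality
\begin{equation}\label{eq:chi}
K(y,a)\le\frac{(y-a)^2}{a(1-a)}
\end{equation}
now gives $e_j\le C\log J$, with $C$ independent of $C_0$. It also gives $V(\id)\le Cn\sum_j(y_j-p_j)^2$, which is $O(J)$ w.h.p. By \eqref{eq:slope}, w.h.p.\ $U$ exists, $U-D_0=O(J)$, and $\lambda\ge\theta/2$.

Thus $\tilde w_{uv}\ge\kappa I/4-2C\log J>0$ for all $u<v$ once $C_0$ is large. It follows that $\gp>f(\id)$ at every node that is not a prefix of $\id$. At prefixes of $\id$, admissibility gives $\gp\le f(\id)$. So A* follows that one branch.
\end{proof}

On the event \eqref{eq:good}, $L$ equals $D_0$ at prefixes of $\id$ and exceeds $D_0$ at all other nodes. This confirms the claim in Section~\ref{sec:intro} that the crude search expands $J-1$ nodes when the scores are left out.

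\subsection{A Dynamic Program for Any Number of Judges}\label{sec:dp}

Panels are often small, so we also give an algorithm with no condition on $I$. We count arithmetic operations, comparisons, logarithms, and the one-dimensional problems in $\vartheta$ as single operations.

\begin{theorem}\label{thm:dp}
There is an algorithm that returns an exact MLE for every data set with complete rankings. Suppose that the rankings follow (A), with any $I\ge1$, and that the scores in $\{0,\dots,M\}$ are arbitrary. Then w.h.p.\ it uses at most $IJ^{3+o(1)}$ operations.
\end{theorem}

The key fact is that moving an object changes the score cost by an amount that is only logarithmic in the distance moved.

\begin{proposition}\label{prop:move}
If $\sigma'$ is obtained from $\sigma$ by moving one object $\ell\ge1$ positions, then $V(\sigma')\le V(\sigma)+n\{1+\log(1+\ell)\}$.
\end{proposition}

\begin{proof}
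Reversing the order and replacing $y$ by $1-y$ if necessary, we may assume that the object moves from position $s$ to position $s-\ell$. Let $a_1\le\dots\le a_J$ be optimal values for $\sigma$, indexed by position, and let $b=\min\{a_s,1/(\ell+1)\}$. Give the moved object the value $\max(a_{s-\ell},b)$. Replace the value $a_r$ of each object it passes by $\max(a_r,b)$. The new values are nondecreasing along $\sigma'$.

Raising a value to $b$ increases $K$ by at most $-\log(1-b)\le1/\ell$, and at most $\ell$ values are raised. The value of the moved object is lowered by a factor of at most $\ell+1$, which increases $K$ by at most $\log(\ell+1)$.
\end{proof}

In this subsection, let $\rho$ order the objects by average rank, and let $T_t$ be the set of its first $t$ objects. Let $\chi_t(\sigma)$ count the pairs $u\in T_t$, $v\notin T_t$ with $v$ before $u$ in $\sigma$. We compute three quantities from the data:
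\begin{itemize}
\item $W=\max_tI^{-1}\sum_i\chi_t(\Pi_i)$;
\item $\vartheta_-$, the largest $\vartheta\in(0,1]$ with $I\log\psi(\vartheta)\ge f(\Pi_1)$, or 0 if there is none;
\item $\bar x$, the largest integer $x\in[0,J^2]$ with
\begin{equation}\label{eq:radius}
\vartheta_-(x-2W)\le2M\sqrt x\,\{1+\log(1+x)\}.
\end{equation}
\end{itemize}
Let $\mathcal F$ contain every set obtained from some $T_t$, $0\le t\le J$, by exchanging at most $\sqrt{\bar x}$ of its last $\bar x$ objects for equally many of the next $\bar x$ objects of $\rho$. There are at most $\Gamma=(\bar x+1)^{2\sqrt{\bar x}}$ such sets of each size. Call an order \emph{local} if the set of its first $t$ objects belongs to $\mathcal F$ for every $t$.

\begin{proposition}\label{prop:local}
For every data set with complete rankings, each optimal order $\hat\sigma$ is local and satisfies $\vartheta_-D(\hat\sigma)\le f(\Pi_1)$.
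\end{proposition}

\begin{proof}
If $D(\hat\sigma)=0$, then $\hat\sigma=\rho$ and both claims hold. Otherwise $\hat\theta=\vartheta(D(\hat\sigma))$ is finite. Both $I\log\psi(\hat\theta)$ and $\hat\theta D(\hat\sigma)$ are at most $f^*\le f(\Pi_1)$. Since $\psi$ is strictly decreasing, $\hat\theta\ge\vartheta_-$, and the second claim follows.

Fix $t$ and let $x=\chi_t(\hat\sigma)$. Let $\sigma'$ list $T_t$ and then its complement, each in the order given by $\hat\sigma$. This reverses exactly the $x$ counted pairs. On those pairs, the judges disagree with $\sigma'$ at most $\sum_i\chi_t(\Pi_i)\le IW$ times in total. Hence
\[
D(\hat\sigma)-D(\sigma')\ge I(x-2W).
\]

Suppose $k$ members of $T_t$ lie after position $t$ in $\hat\sigma$. Then $k$ nonmembers lie in the first $t$ positions, so $k^2\le x$. Move these members, earliest first, to positions $t+1,\dots,t+k$. Then move these nonmembers, latest first, to positions $t+k,\dots,t+1$. The result is $\sigma'$. Each object passed removes one counted pair, so each of the $2k$ moves has length at most $x$. By Proposition~\ref{prop:move},
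\[
V(\sigma')-V(\hat\sigma)\le2n\sqrt x\,\{1+\log(1+x)\}.
\]
Optimality of $(\hat\sigma,\hat\theta)$ gives $\hat\theta\{D(\hat\sigma)-D(\sigma')\}\le V(\sigma')-V(\hat\sigma)$. So $x$ satisfies \eqref{eq:radius}, which is automatic if $x\le2W$. Therefore $\chi_t(\hat\sigma)\le\bar x$ and $k\le\sqrt{\bar x}$ for every $t$.

Finally, consider an object with position $s$ in $\rho$ and $s'$ in $\hat\sigma$. If $s'>s$, then $\chi_s(\hat\sigma)\ge s'-s$. If $s'<s$, then $\chi_{s-1}(\hat\sigma)\ge s-s'$. Thus $|s-s'|\le\bar x$, and $\hat\sigma$ is local.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
\emph{Fixed $\vartheta$.} We first minimize $\vartheta D+V$ over local orders for a given finite $\vartheta\ge0$. Form a graph on $\mathcal F$ with an edge from $S$ to $S\cup\{j\}$ whenever $j\notin S$ and both sets lie in $\mathcal F$. Its length is the number of pairs $(i,v)$ with $v\notin S\cup\{j\}$ and $v$ before $j$ in $\Pi_i$. Local orders are the paths from the empty set to the full set, and $D$ is the path length.

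Call $(S,S')$ a \emph{block} if $S\ne S'$ and a path leads from $S$ to $S'$. Its \emph{mean} $\bar y$ is the average of $y_j$ over $S'\setminus S$. Its \emph{cost} is $\vartheta$ times the shortest path length, plus $\sum_{j\in S'\setminus S}nK(y_j,\bar y)$. Consider chains of blocks from the empty set to the full set. A chain with nondecreasing means gives a local order whose value of $\vartheta D+V$ is at most the chain's cost. Conversely, the level sets of the isotonic fit of a local order give a chain with strictly increasing means whose cost is at most that order's value.

Label the empty set 0 and all other sets $\infty$. Scan the blocks in increasing order of mean. At $(S,S')$, replace the label of $S'$ by the label of $S$ plus the block's cost if this is smaller, and record a pointer to the chain that was extended. The scan considers every chain with strictly increasing means, and only chains with nondecreasing means. It therefore finds a minimizing order.

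\emph{Unknown $\vartheta$.} Run the scan with $\vartheta=\vartheta(x)$ for each positive integer $x\le x_{\max}=\min\{IJ^2,f(\Pi_1)/\vartheta_-\}$, where $x_{\max}=IJ^2$ if $\vartheta_-=0$. Among the resulting orders and $\rho$, return one with the least $f$.

To see that this is correct, let $\hat\sigma$ be optimal. If $D(\hat\sigma)=0$, then $\hat\sigma=\rho$. Otherwise, by Proposition~\ref{prop:local}, $\hat\sigma$ is local and the value $\hat\theta=\vartheta(D(\hat\sigma))$ is tried. The order $\sigma$ found for this value satisfies
\[
f(\sigma)\le\hat\theta D(\sigma)+I\log\psi(\hat\theta)+V(\sigma)\le f(\hat\sigma).
\]

\emph{Running time.} The margins, edge lengths, and shortest paths take $O(IJ^2+J^2\Gamma^3)$ operations. There are $O(J^2\Gamma^2)$ blocks, which are sorted once. The mean and score cost of a block take constant time, given the sums of $y_j$ and of $y_j\log y_j+(1-y_j)\log(1-y_j)$ over each set. The scans take $O(x_{\max}J^2\Gamma^2)$ operations in total. By Proposition~\ref{prop:apriori}, w.h.p.\ $\vartheta_-\ge\vartheta_1$ and $x_{\max}=O(IJ)$. It remains to show that $W=O(\log J)$ w.h.p., since then $\bar x=O(\log J)$ and $\Gamma=J^{o(1)}$.

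For any set $T$ of size $t$, the number of pairs in which a ranking puts a nonmember before a member equals the sum of the ranks in $T$ minus $t(t+1)/2$. The total over judges is therefore minimized by $T_t$, and we may bound it using $T=\{1,\dots,t\}$. Let $Y_i$ be the count for this set and judge $i$.

The quantity $\inv(\Pi_i)$ is $Y_i$ plus the inversions within $T$ and within its complement. So each interleaving pattern of the two sets has probability proportional to $e^{-\theta Y_i}$, with a normalizing constant of at least 1. Patterns with $Y_i=x$ correspond to distinct partitions of $x$. Hence
\[
Ee^{\theta Y_i/2}\le\prod_{l\ge1}(1-e^{-\theta l/2})^{-1}<\infty .
\]
By Jensen's inequality, the same bound holds with $I^{-1}\sum_iY_i$ in place of $Y_i$. Markov's inequality and a union bound over $t$ give $W\le(4/\theta)\log J$ w.h.p.
\end{proof}

\section{Discussion}\label{sec:disc}

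We determined the size of separable tree search for the Mallows-Binomial MLE under assumption (A). In each regime of Theorem~\ref{thm:main}, replacing the crude ranking bound by an exact Kemeny solver leaves the stated rate unchanged. The gains come from using both data types in the same bound. For example, with $I=\lceil C_0\log J\rceil$ judges, every separable heuristic expands $\exp\{\Omega(J\log\log J/\log J)\}$ nodes w.h.p., while the coupled heuristic expands $J-1$.

The ratio $J/(2\kappa I)$ is the number of swaps that a separable search cannot rule out. It is below 4 in all the simulations of \citet{PE22}, which may explain why their search was usually fast. Our results are asymptotic, however, and we have not tested the new algorithms numerically. The constants in Theorem~\ref{thm:dp} grow very quickly with $M$ and $1/\theta$, so that theorem establishes tractability and would need refinement for practical use.

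Several extensions remain open. We treated only complete rankings, and it would be useful to know how the node count depends on the length of partial rankings. The constant in Theorem~\ref{thm:main}(a) is also undetermined. Lastly, our lower bounds concern the prefix tree, and separable bounds might fare better under a different branching rule.

\appendix

\section{Ranking Cost: Proof of Proposition~\ref{prop:rank}}\label{app:rank}

For $u<v$, let $q_{uv}$ be the probability that a judge ranks $v$ before $u$. Exchanging the positions of an inverted pair $u,v$ lowers $\inv$ by at least 1, and by exactly 1 if $v=u+1$. Therefore
\[
q_{uv}\le q:=\frac1{1+e^\theta}=\frac{1-\tau}2,
\]
with equality if $v=u+1$. Also $\sum_{u<v}q_{uv}=E\inv(\Pi_1)\le CJ$. The count $(I-w_{uv})/2$ is $\mathrm{Binomial}(I,q_{uv})$, so part (ii) follows from Hoeffding's and Markov's inequalities.

For part (i), fix $\delta\in(0,\tau)$ and call a pair $u<v$ \emph{bad} if $w_{uv}<(\tau-\delta)I$. Equivalently, its count exceeds $(q+\delta/2)I$. We may generate this count by drawing a $\mathrm{Binomial}(I,q)$ variable and retaining each success with probability $q_{uv}/q$. For the pair to be bad, the first variable must exceed $(q+\delta/2)I$ and at least one success must be retained. This has probability at most $e^{-\delta^2I/2}\,Iq_{uv}/q$. The number $B$ of bad pairs thus has $EB\le CJIe^{-\delta^2I/2}$, and so $IB=o_P(J)$.

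Every inversion of $\bar\nu$ is a decided pair. Hence
\[
L(\nu)=D_0+\sum_{\substack{u<v\\ \text{inverted in }\bar\nu}}w_{uv}+\sum_{\substack{u<v\\ \text{undecided}}}\min(0,w_{uv})\ \ge\ D_0+(\tau-\delta)I\inv(\bar\nu)-2IB .
\]
Since $F$ is nondecreasing, we may replace $I\inv(\bar\nu)$ by its minimum with $J/\kappa$ and apply \eqref{eq:slope}. This gives, uniformly in $\nu$,
\[
F(L(\nu))\ge F_0+(1-\delta/\tau)\min\{\kappa I\inv(\bar\nu),J\}-o_P(J).
\]
As $\delta$ was arbitrary, the claim for nodes follows. At terminal nodes $L=D$, which gives the claim for orders. \qed

\section{Score Cost: Proof of Proposition~\ref{prop:score}}\label{app:score}

Let $\xi_j=\sqrt n\,(y_j-p_j)$. These variables are independent, and $P[|\xi_j|>s]\le2e^{-2s^2}$ by Hoeffding's inequality. Their moments are therefore uniformly bounded. By \eqref{eq:chi}, $K(y,a)\le C(y-a)^2$ for $a\in[\varepsilon/2,1-\varepsilon/2]$. Put $m=J/(\kappa I)=o(J)$.

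\subsection*{Lower Bound in (i)}

Fix $b$, and split the objects into $\lfloor J/b\rfloor$ groups of $b$ consecutive labels, ignoring any remainder. Let $V_G$ be the score cost of group $G$ alone, in increasing order of labels. The $V_G$ are independent and satisfy $0\le V_G\le C\sum_{j\in G}\xi_j^2$, so they have bounded second moments.

Let $\zeta=(\sqrt n/J)^{1/2}$, which tends to 0. Call a group \emph{flat} if its qualities differ by at most $\zeta/\sqrt n$. Since $p$ is monotone, at most $\sqrt n/\zeta=\zeta J$ groups are not flat.

Take any sequence of flat groups, and pass to a subsequence along which their qualities converge to some $\bar p$. Center the vector $(y_j)_{j\in G}$ at the first quality in $G$, and multiply it by $\sqrt{n/\{\bar p(1-\bar p)\}}$. The result converges in distribution to a standard normal vector $Z$. Isotonic regression is continuous and commutes with this transformation. A second-order expansion of $K$ then shows that $V_G$ converges in distribution to $\|Z-\hat Z\|^2/2$.

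By uniform integrability and \eqref{eq:harm}, $EV_G\to(b-H_b)/2$ uniformly over flat groups. Chebyshev's inequality gives
\[
\sum_GV_G\ge(1-H_b/b)\,J/2-o_P(J).
\]
An order with at most $m$ inversions preserves the internal order of all but at most $m$ groups. Its score cost is at least the sum of $V_G$ over the preserved groups. By the Cauchy-Schwarz inequality, any $m$ groups contribute at most $(m\sum_GV_G^2)^{1/2}=o_P(J)$. Letting $b\to\infty$ proves the lower bound.

\subsection*{Upper Bound in (i)}

The same expansion shows that $E\,nK(y_j,p_j)\to1/2$ uniformly in $j$. Thus $\sum_jnK(y_j,p_j)=J/2+o_P(J)$. Give the object in position $r$ of $\sigma$ the value $p_r$. An object in its own position costs $nK(y_j,p_j)$. There are at most $2m$ other objects, and such an object $j=\sigma(r)$ costs at most $C\{\xi_j^2+n(p_j-p_r)^2\}$. Together they cost at most
\[
C\Big(2m\sum_j\xi_j^4\Big)^{1/2}+C\Delta(\sigma)=o_P(J)+C\Delta(\sigma).
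\]

\subsection*{Part (ii)}

The root has $V=0$, so let $\nu$ have length $k\ge1$. Fix $s>0$, and note that $s/\sqrt n\le\varepsilon/2$ for large $J$. Give $j=\sigma(r)$ the value
\[
a_j=\begin{cases}p_r-s/\sqrt n,&r\le k,\\ \max\{y_j,\ p_k-s/\sqrt n\},&r>k.\end{cases}
\]
These values are nondecreasing along some order that begins with $\nu$. For $r\le k$,
\[
\sqrt n\,|y_j-a_j|\le\sqrt n\,|p_j-p_r|+(|\xi_j|-s)_++2s .
\]
For $r>k$, the cost is zero unless $a_j=p_k-s/\sqrt n>y_j$. In that case the same bound holds without the term $2s$, because $p_k\le p_r$. Hence
\[
V(\nu)\le C\Big\{s^2k+\sum_j(|\xi_j|-s)_+^2+\Delta(\sigma)\Big\},
\]
with $C$ independent of $s$. The middle sum does not depend on $\sigma$ or $\nu$. It has mean at most $Je^{-2s^2}$ and variance $O(J)$. Choose $s$ with $Ce^{-2s^2}<\eta/2$, and then choose $\alpha$ with $Cs^2\alpha<\eta/2$. \qed

\section{A Fixed Number of Judges: Proof of Theorem~\ref{thm:main}(a)}\label{app:fixed}

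Here $I$ and $n$ are constants.

\subsection*{Upper Bound}

By Proposition~\ref{prop:apriori}, w.h.p.\ every node with $g_c(\nu)\le f^*$ has $L(\nu)\le CJ$. Continue $\nu$ with the remaining objects in the order given by $\Pi_1$. The result disagrees with $\Pi_1$ only on decided pairs, so it lies within Kendall distance $L(\nu)$ of $\Pi_1$. Therefore $N_+\le J\binom{J+\lfloor CJ\rfloor}{J}=e^{O(J)}$.

\subsection*{Lower Bound}

Let $\hat\sigma$ be optimal. By Proposition~\ref{prop:apriori}, w.h.p.\ $\inv(\hat\sigma)\le D(\hat\sigma)+\inv(\Pi_1)\le C_1J$ for a constant $C_1$. Fix an integer $b\ge2(C_1+1)\varepsilon^{-2n}$. Call $(u,v)$ a \emph{clash} if $u<v\le u+b$, $y_u=1$, and $y_v=0$. Each of the $bJ-O(1)$ eligible pairs is a clash with probability at least $\varepsilon^{2n}$, and the number of clashes has variance $O(J)$. So w.h.p.\ there are at least $(C_1+1)J$ clashes, and at least $J$ of them are not inverted in $\hat\sigma$.

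For each of these, the fitted values satisfy $a_u\le a_v$, so $K(1,a_u)+K(0,a_v)\ge\log2$. Every object lies in at most $2b$ clashes. Hence $V(\hat\sigma)\ge3c_1J$, where $c_1=(\log2)/(6b)$. With $D_{\min}=\min_\sigma D(\sigma)$, we obtain
\begin{equation}\label{eq:gap}
f^*\ge F(D_{\min})+3c_1J .
\end{equation}

Let $\phi(\alpha)=\alpha\log(1/\alpha)-\log(1-\alpha)$, and choose $0<\alpha<1/(2n)$ with $n\phi(\alpha)\le c_1$. Consider any node $\nu$ of length $\lfloor\alpha J\rfloor$. Give its objects the value $\alpha$, and give every other object the value $\max(y_j,\alpha)$. The former cost at most $n\log(1/\alpha)$ each. The latter cost $-n\log(1-\alpha)$ if $y_j=0$, and nothing otherwise. Thus $V(\nu)\le nJ\phi(\alpha)\le c_1J$.

Now take an order attaining $D_{\min}$. Within its first $\lfloor\alpha J\rfloor$ positions, swap any subset of the position pairs $(1,2),(3,4),\dots$. This raises $D$ by at most $\alpha IJ$. The function $F$ is subadditive, so $F(D)$ rises by at most $F(\alpha IJ)$. Taking $\vartheta=\log(1/\alpha)$ shows that $F(\alpha IJ)\le IJ\phi(\alpha)\le c_1J$.

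The prefixes of length $\lfloor\alpha J\rfloor$ of these orders are distinct. Each has $\gs(\nu)\le F(D_{\min})+2c_1J$, which is less than $f^*$ by \eqref{eq:gap}. Therefore $N_-\ge2^{\lfloor\alpha J/2\rfloor}$ w.h.p. \qed

\begin{thebibliography}{99}

\bibitem[Ali and Meil\u{a}(2012)]{AM12}
A.~Ali and M.~Meil\u{a}. Experiments with Kemeny ranking: What works when? \emph{Mathematical Social Sciences}, 64, 2012.

\bibitem[Amelunxen et~al.(2014)]{ALMT14}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: Phase transitions in convex programs with random data. \emph{Information and Inference}, 3, 2014.

\bibitem[Bartholdi et~al.(1989)]{BTT89}
J.~Bartholdi, C.~A. Tovey, and M.~A. Trick. Voting schemes for which it can be difficult to tell who won the election. \emph{Social Choice and Welfare}, 6, 1989.

\bibitem[Braverman and Mossel(2009)]{BM09}
M.~Braverman and E.~Mossel. Sorting from noisy information. arXiv:0910.1191, 2009.

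\bibitem[Chv\'atal(1980)]{Chvatal80}
V.~Chv\'atal. Hard knapsack problems. \emph{Operations Research}, 28, 1980.

\bibitem[Conitzer et~al.(2006)]{CDK06}
V.~Conitzer, A.~Davenport, and J.~Kalagnanam. Improved bounds for computing Kemeny rankings. In \emph{AAAI}, 2006.

\bibitem[Fligner and Verducci(1986)]{FV86}
M.~A. Fligner and J.~S. Verducci. Distance based ranking models. \emph{Journal of the Royal Statistical Society, Series B}, 48, 1986.

\bibitem[Fomin and Pilipczuk(2013)]{FP13}
F.~V. Fomin and M.~Pilipczuk. Subexponential parameterized algorithm for computing the cutwidth of a semi-complete digraph. In \emph{European Symposium on Algorithms}, 2013.

\bibitem[Hardy and Ramanujan(1918)]{HR18}
G.~H. Hardy and S.~Ramanujan. Asymptotic formulae in combinatory analysis. \emph{Proceedings of the London Mathematical Society}, 17, 1918.

\bibitem[Hart et~al.(1968)]{HNR68}
P.~E. Hart, N.~J. Nilsson, and B.~Raphael. A formal basis for the heuristic determination of minimum cost paths. \emph{IEEE Transactions on Systems Science and Cybernetics}, 4, 1968.

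\bibitem[Helmert and R\"oger(2008)]{HR08}
M.~Helmert and G.~R\"oger. How good is almost perfect? In \emph{AAAI}, 2008.

\bibitem[Madarasi(2026)]{Madarasi26}
P.~Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

\bibitem[Mandhani and Meil\u{a}(2009)]{MM09}
B.~Mandhani and M.~Meil\u{a}. Tractable search for learning exponential models of rankings. In \emph{AISTATS}, 2009.

\bibitem[Meil\u{a} et~al.(2007)]{Meila07}
M.~Meil\u{a}, K.~Phadnis, A.~Patterson, and J.~Bilmes. Consensus ranking under the exponential model. In \emph{UAI}, 2007. arXiv:1206.5265.

\bibitem[Pearce and Erosheva(2022a)]{PE22}
M.~Pearce and E.~A. Erosheva. A unified statistical learning model for rankings and scores with application to grant panel review. \emph{Journal of Machine Learning Research}, 23, 2022a. arXiv:2201.02539.

\bibitem[Pearce and Erosheva(2022b)]{PE22b}
M.~Pearce and E.~A. Erosheva. On the validity of bootstrap uncertainty estimates in the Mallows-Binomial model. arXiv:2206.12365, 2022b.

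\bibitem[Pearl(1984)]{Pearl84}
J.~Pearl. \emph{Heuristics: Intelligent Search Strategies for Computer Problem Solving}. Addison-Wesley, 1984.

\bibitem[Peters(2026)]{Peters26}
D.~Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

\bibitem[Robertson et~al.(1988)]{RWD88}
T.~Robertson, F.~T. Wright, and R.~L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.

\end{thebibliography}

\end{document}
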